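\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

\title{Validating Unitary Gates from a Loose Dimension Bound and One Mid-Circuit Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-consistent tomography needs no trusted preparations or measurements, but it takes the Hilbert-space dimension as known. We show that a loose upper bound $D$ on the dimension suffices for validating unitary gates, provided that one ancilla qubit is read out in mid-circuit. We consider a single untrusted device that receives classical instructions one at a time, and give a family of tests on $n$ qubits and the ancilla. If every test has total variation error at most $\epsilon$, then one encoding channel and one decoding channel bring all tested $n$-qubit operations within $O((\ell^2\epsilon)^{1/4})$ of their targets in diamond norm, up to a common complex conjugation. The constant is absolute, and $\ell$ is an explicit function of $n$ and $D$. For fixed $n$ and $N=2^{n+1}$, the bound tends to zero whenever $D=o(\epsilon^{-(2N-3)/4})$, whereas a classical device with $D=\epsilon^{-(N-1)-o(1)}$ passes the tests. The tolerated number of memory qubits is thus asymptotically optimal within a factor $12/5$. For fixed $n$ the cost is polynomial in $D$ and the inverse accuracy. The tests are not efficient in $n$.
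\end{abstract}

\maketitle

\section{Introduction}

A quantum gate is validated by showing that it is close to its target, preferably in the diamond norm used in the theory of fault tolerance. The preparations and measurements available for this purpose are no better known than the gate. Self-consistent tomography \cite{Merkel,BK2013,Nielsen} therefore treats all operations as unknown and determines them up to a gauge transformation.

Sugiyama, Imori, and Tanaka \cite{SIT} gave this approach a statistical foundation. They proved that an informationally complete schedule fixes the gauge class of an invertible gate set, and that a regularized physical estimator converges to that class. They argued that validation requires a physical gauge. They also named the two pieces of prior knowledge that remain: the dimension must be known, and the operations must act independently and identically throughout the experiment.

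The dimension assumption is hard to justify. Physical qubits have leakage levels and couple to defects, resonators, and neighbors. It is also essential to the known arguments. Dimension counting is what makes the gauge transformation invertible. Rigorous single-device results on certifying and learning gates fix the dimension as well \cite{vanDam,HFP,Noller1,Noller2,Miklin}. If the device is larger than its target, then it can keep classical notes on its instructions, or several copies of the intended state. Correct statistics then need not come from a correct quantum channel.

There are several ways around this difficulty. Bell tests certify gates in any dimension, but need separated devices \cite{MMMO,Sekatski}. Computational assumptions can replace the separation \cite{MV}. A bound on memory alone can exclude classical explanations \cite{GH,Schroeder,Kretschmer}, although this does not identify the operations of a larger quantum device. Malavolta and Mour \cite{MM} do treat memory-bounded quantum devices. They generate claw states with unconditional soundness and sketch a verification of the classical output of a computation. To our knowledge, no earlier result certifies the gates of a single device in diamond norm from a loose memory bound.

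Here we prove such a result. The test asks the device to prepare a state in which an ancilla is only weakly excited, and keeps the runs in which the excitation is found. We show that in these runs the state of any sufficiently small device is almost a \emph{linear} function of the intended density matrix. From this linearity and deterministic checks we construct an encoder and a decoder. They play the role of the gauge transformation, and both are physical channels. Table~\ref{tab} compares the two settings.

\begin{table}[b]
\begin{tabular}{|l||c|c|}
\hline
 & Ref.~\cite{SIT} & This work\\ \hline\hline
Dimension & Known exactly & At most $D$\\ \hline
Dependence on position in a sequence & Excluded & Allowed\\ \hline
Ancilla with mid-circuit readout & Not needed & One\\ \hline
Gauge & Invertible linear map & Encoding and decoding channels\\ \hline
Output & Estimate of all operations & Error bound for unitary targets\\ \hline
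\end{tabular}
\caption{Self-consistent characterization with known and with bounded dimension.}
\label{tab}
\end{table}

Section~\ref{sec:setting} defines the test and the device. Section~\ref{sec:results} states the linearity theorem, the validation theorem, an exact version for gate sets, and two limits on possible improvements. Section~\ref{sec:discussion} discusses their use, the origin of the methods, and costs, and Sec.~\ref{sec:conclusion} concludes. All proofs are in Appendices~\ref{app:1}--\ref{app:4}.

\section{Setting and Notation}\label{sec:setting}

The target consists of one ancilla qubit and $n\ge1$ data qubits. Put $d=2^n$ and $N=2d$. The operations to be validated carry labels $i$ from an arbitrary set, and the target of operation $i$ is a unitary $U_i$ on the data. A label may stand for one gate or a whole gate sequence. The label $0$ has $U_0=1$. We write $\mathcal U_i(X)=U_iXU_i^\dagger$. A channel is a completely positive trace-preserving map, and an effect is an operator between $0$ and $1$. The operator, trace, Hilbert--Schmidt, and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\diamond$.

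Fix an integer $k$. A \emph{test} is specified by $s\in[0,1]$, a unit vector $\psi\in\C^d$, a label $i$, and a projector $P$ on $\C^d$. The tester privately draws a uniform phase $\alpha$ and independent Haar-random $g_1,\dots,g_k\in\mathrm{SU}(N)$, and sets
\begin{equation}
\Psi=\sqrt{1-s}\,|0\rangle|0^n\rangle+e^{\mathrm i\alpha}\sqrt s\,|1\rangle|\psi\rangle. \label{eq:Psi}
\end{equation}
The following instructions are then issued one at a time.
\begin{enumerate}
\item Prepare the pure state $g_1^{-1}\cdots g_k^{-1}\Psi$.
\item Apply $g_1$, then $g_2$, and so on up to $g_k$.
\item Measure the ancilla in the computational basis and report the outcome. We call outcome $1$ a \emph{herald}.
\item Apply operation $i$.
\item Measure $\{P,1-P\}$ on the data.
\end{enumerate}

A \emph{device} is a system $\Hs$ with $\dim\Hs\le D$. It includes everything, classical or quantum, that carries information from one instruction to the next. It responds to the instructions with states $\rho(\Phi)$ indexed by rays $\Phi$, channels $\mathcal G_t(g)$ for $t=1,\dots,k$, an instrument $(\mathcal M_0,\mathcal M_1)$, channels $\mathcal C_i$, and measurements $\{\Pi_P,1-\Pi_P\}$. These are arbitrary measurable functions of the current instruction. We assume no tensor structure, no continuity, and no relation between different instructions or time steps. In particular, the instructions may be compiled into a finite gate set.

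Let $\tau(s,\psi)$ be the unnormalized state of the device after a herald, averaged over $\alpha$ and the $g_t$. Its trace is the herald probability, whose ideal value is $s$. For $0<\epsilon<1$, the \emph{herald condition} is
\begin{equation}
k\ge\log_2(8D^4/\epsilon),\qquad |\Tr\tau(s,\psi)-s|\le\epsilon\quad\text{for all } s,\psi. \label{eq:herald}
\end{equation}
When $U_i\psi$ is an eigenvector of $P$, the ideal final outcome after a herald is deterministic. For $s>0$ we define
\begin{equation}
\kappa_i(s)=\frac1s\,\sup\Pr[\text{herald and wrong final outcome}],
\end{equation}
where the supremum runs over all such pairs $(\psi,P)$. The herald probability and $\kappa_i$ are determined by observable probabilities.

The dimension enters the error bounds through one integer. Define
\begin{equation}
d_j=\frac{2j+N-1}{N-1}\binom{j+N-2}{j}^{2},\qquad \ell=\min\{j\ge1:\ d_j\ge4D^2\}. \label{eq:ell}
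\end{equation}
Since $d_j\ge4^j$ for $j\le N-2$, a device of $m\le N-3$ qubits has $\ell\le m+1$. Since $d_j\ge(d/j)^{2j}$, a device of $O(n)$ qubits has $\ell=O(1)$. For fixed $n$ we have
\begin{equation}
\ell=O\big(D^{2/(2N-3)}\big). \label{eq:ellD}
\end{equation}
For example, one data qubit and one ancilla realized by two three-level systems give $\ell=4$.

\section{Theoretical Results}\label{sec:results}

We first show that heralding forces linearity (Sec.~\ref{sec:lin}). We then use linearity to validate gates (Sec.~\ref{sec:val}). Finally we show that neither the dimension bound nor the mid-circuit readout can be dropped (Sec.~\ref{sec:lim}).

\subsection{Heralding and linearity}\label{sec:lin}

A device that holds two copies of $\psi$, or a classical approximation of it, has a state that is nonlinear in $\psi\psi^\dagger$. Our first theorem says that such behavior cannot survive a rare herald.

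\begin{theorem}[Linearity]\label{thm:lin}
Suppose that $\dim\Hs\le D$, that Eq.~(\ref{eq:herald}) holds, and that $16\ell^2\epsilon\le1$. Then there is a Hermiticity-preserving linear map $\mathcal L$ such that, for all $0<s\le1$ and all unit vectors $\psi$,
\begin{equation}
\big\|\tau(s,\psi)/s-\mathcal L(\psi\psi^\dagger)\big\|_1\le 8\ell^2s+3\epsilon/s .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:1}. Each random unitary damps the spherical harmonics that are too large to fit in the device. After $k$ steps the averaged state is almost a polynomial of degree $\ell$ in $\Psi\Psi^\dagger$. A rare herald selects the term of first order in $s$, and that term is linear in $\psi\psi^\dagger$.

\subsection{Validation in a physical gauge}\label{sec:val}

The following is our main result.

\begin{theorem}[Validation]\label{thm:val}
There is an absolute constant $c$ with the following property. Suppose that $\dim\Hs\le D$ and that Eq.~(\ref{eq:herald}) holds, and fix $0<s\le1$. Then there are channels $\Enc$ from $\C^d$ to $\Hs$ and $\Dec$ from $\Hs$ to $\C^d$ such that, possibly after replacing every $U_i$ by its complex conjugate,
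\begin{equation}
\big\|\Dec\circ\mathcal C_i\circ\Enc-\mathcal U_i\big\|_\diamond
\le c\sqrt{\ell^2s+\epsilon/s+\kappa_0(s)+\kappa_i(s)}\qquad\text{for all } i. \label{eq:main}
\end{equation}
In particular, suppose that the outcome distribution of every test is within total variation distance $\epsilon$ of the ideal one. Then the choice $s=\sqrt\epsilon/\ell$ gives
\begin{equation}
\big\|\Dec\circ\mathcal C_i\circ\Enc-\mathcal U_i\big\|_\diamond\le 2c\,(\ell^2\epsilon)^{1/4}\qquad\text{for all } i. \label{eq:main2}
\end{equation}
\end{theorem}

The conjugation is unavoidable, because conjugating all operations changes no probability. The constant depends neither on $n$ nor on $D$, and the error $\kappa_i$ of the tested operation is multiplied by no dimension factor. The proof is in Appendix~\ref{app:2} and has three parts.
\begin{itemize}
\item Linearity and the deterministic checks make the measurement effects an approximate Jordan homomorphism on every subspace of dimension at most four.
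\item This yields approximately additive purifications of a part of the heralded states. Averaging over the unitary group corrects them to one linear isometry, uniformly in $\psi$. The isometry defines $\Enc$.
\item The effects for Pauli measurements define a swap circuit, which gives $\Dec$.
\end{itemize}

For time-independent gate sets with exact statistics, no numerical bound on the dimension is needed. Consider a target gate set on $n+1$ qubits consisting of the state $|0^{n+1}\rangle$, finitely many unitary gates whose products are dense in the projective unitary group, the mid-circuit measurement of the ancilla, and a final computational-basis measurement.

\begin{theorem}[Gate sets of any finite dimension]\label{thm:exact}
Let a gate set with gates $\mathcal G_1,\dots,\mathcal G_{n_{\mathrm g}}$, on any finite-dimensional space, have the same outcome distribution as this target on every circuit. Then there are channels $\Enc$ and $\Dec$ such that, possibly after conjugating the target,
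\begin{equation}
\Dec\circ\mathcal G_{i_L}\circ\cdots\circ\mathcal G_{i_1}\circ\Enc\,(X)=UXU^\dagger
\end{equation}
for every gate sequence whose target has the form $1\otimes U$, including the empty sequence.
\end{theorem}

The proof is in Appendix~\ref{app:3}. Theorem~\ref{thm:exact} is a counterpart, for ideal targets and unknown dimension, of the gauge-equivalence theorem of Ref.~\cite{SIT}. No re-encoding takes place between the gates.

\subsection{Limits of validation}\label{sec:lim}

\begin{theorem}[Limits]\label{thm:lim}
\leavevmode
\begin{enumerate}
\item For every $0<\gamma<1$ there is a classical device of dimension at most $(4/\gamma)^{N-1}$ that reproduces every sequence of $T$ instructions within total variation distance $T\gamma$. For all channels $\Enc,\Dec$ and all $i$, the map $\Dec\circ\mathcal C_i\circ\Enc$ is at diamond distance at least $1$ from every unitary channel.
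\item Suppose that the ancilla outcome may be reported together with the final outcome. Then a device of dimension $N^2$ reproduces all tests exactly, although every $\Dec\circ\mathcal C_i\circ\Enc$ is at diamond distance at least $1/2$ from every unitary channel.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:4}. To compare with Theorem~\ref{thm:val}, fix $n$, take the smallest $k$ allowed by Eq.~(\ref{eq:herald}), and let $\epsilon\to0$. By Eq.~(\ref{eq:ellD}), the bound (\ref{eq:main2}) tends to zero whenever
\begin{equation}
D=o\big(\epsilon^{-(2N-3)/4}\big).
\end{equation}
On the other hand, take $\gamma=\epsilon/\ln^2(1/\epsilon)$ in Theorem~\ref{thm:lim}. Then $k=O(\ln(1/\epsilon))$, so for small $\epsilon$ a classical device with
\begin{equation}
D=\epsilon^{-(N-1)-o(1)}
\end{equation}
has error at most $\epsilon$ on all tests. The ratio of the exponents is $4(N-1)/(2N-3)$. It is at most $12/5$, and it approaches $2$ for large $N$. Validation thus remains sound until the device has nearly half as many qubits as this classical simulation has bits.

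\section{Discussion}\label{sec:discussion}

\subsection{Use in accuracy validation}

A diamond distance computed in a tomographic gauge need not have an operational meaning \cite{Lin}. The distance in Eq.~(\ref{eq:main}) has one. An arbitrary input, possibly entangled with another system, can be encoded, processed by the actual operation, and decoded with the stated error. This is the notion of channel certification used with Bell tests in Ref.~\cite{Sekatski}.

The encoder is also tied to states that really occur. When the bound for $i=0$ is small, Lemma~\ref{lem:enc} shows that every event that is unlikely in the heralded state for $\psi$ is unlikely in $\Enc(\psi\psi^\dagger)$ as well.

The bound $D$ is used only in Lemma~\ref{lem:smooth}, which concerns the steps before the herald. Afterwards the device may have any finite dimension. A finite-valued random seed, fixed before the run and readable at every step, need not be counted in $D$ either. Indeed, Lemma~\ref{lem:smooth} holds for each value of the seed, and the trace norm is additive over these values.

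The theorems do not validate operations on the ancilla or nonunitary targets. They assert the existence of $\Enc$ and $\Dec$, not that these maps can be built from the available gates.

\subsection{Related work on the methods}

The damping estimate in Lemma~\ref{lem:smooth} is an operator-valued form of the convolution bound behind Gowers' quasirandom groups \cite{Gowers}. Weak excitation followed by a herald is the usual way to isolate a single excitation in quantum optics \cite{DLCZ}. Linearity of a preparation in the intended density matrix is a form of preparation noncontextuality \cite{Spekkens}. That property is normally assumed, whereas Theorem~\ref{thm:lin} derives it from a memory bound.

In Appendix~\ref{app:2}, Lemma~\ref{lem:rel} uses the steering construction of Ref.~\cite{HJW}. The separation of the linear and conjugate-linear parts is an approximate, local version of the Jacobson--Rickart theorem \cite{JR}. The passage from average to uniform linearity follows the idea of self-correction \cite{BLR}. The decoder is the swap circuit familiar from self-testing \cite{MY}.

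\subsection{Implementation costs}

Fix $n$ and one operation to be validated. With a universal gate set closed under inverses, the Solovay--Kitaev theorem \cite{DN} compiles the rest of each test, to total error $\epsilon$, into $\mathrm{polylog}(D/\epsilon)$ gates.

The hypotheses involve a continuum of settings, but a finite grid suffices. By Bernstein's inequality \cite{BE}, the polynomial in Lemma~\ref{lem:smooth} is $4\ell$-Lipschitz on projective space. Hence a grid of mesh $\epsilon/\ell$ in $(\arcsin\sqrt s,\psi)$ determines all test probabilities within $O(\epsilon)$. The tester can also round $P$ to a grid of mesh $\epsilon$ before issuing the last instruction. If runs are independent and identically distributed, Hoeffding's inequality then gives all required probabilities within $O(\epsilon)$ from $\mathrm{poly}(\ell/\epsilon)$ runs, at any fixed confidence. By Eq.~(\ref{eq:main2}), the cost is polynomial in $D$ and the inverse of the desired diamond accuracy.

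The tests use arbitrary states and Haar-random unitaries, so they are not efficient in $n$. Like tomography, they are suited to small subsystems. We have not evaluated $c$, and we make no claim about present error rates.

\section{Conclusion}\label{sec:conclusion}

We have shown that self-consistent validation of unitary gates does not require the exact dimension. A loose upper bound and one ancilla with mid-circuit readout suffice for a diamond-norm guarantee in a physical gauge. For a fixed register and high precision, the tolerated number of memory qubits is optimal within a constant factor. It remains open to close the gap between the exponents $(2N-3)/4$ and $N-1$, and to find an average-case version that is efficient in $n$.

\appendix

\section{Proof of Theorem \ref{thm:lin}}\label{app:1}

We use two standard facts.

First, the square-integrable functions on the rays of $\C^N$, with the invariant probability measure, decompose orthogonally into irreducible $\mathrm{SU}(N)$-spaces $\mathcal Y_j$, $j\ge0$ \cite{Folland}. The space $\mathcal Y_j$ has dimension $d_j$ and is closed under complex conjugation. Every function in $\mathcal Y_0\oplus\dots\oplus\mathcal Y_\ell$ is the restriction to unit vectors of a polynomial that is homogeneous of degree $\ell$ in $\Psi$ and of degree $\ell$ in $\overline\Psi$.

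Second, Markov's inequality \cite{BE} states that a real polynomial $q$ of degree at most $\ell$ satisfies $\max_{[0,1]}|q'|\le2\ell^2\max_{[0,1]}|q|$. By duality, the same holds in trace norm for polynomials with Hermitian coefficients.

Let $\sigma_t(\Psi)$ be the state after $t$ unitary instructions, averaged over $g_1,\dots,g_t$, when the intended state at that time is $\Psi$. Thus $\sigma_0=\rho$ and
\begin{equation}
\sigma_t(\Psi)=\int dg\ \mathcal G_t(g)\big[\sigma_{t-1}(g^{-1}\Psi)\big]. \label{eq:conv}
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $p$ be the projection of $\sigma_k$, entry by entry, onto $\mathcal Y_0\oplus\dots\oplus\mathcal Y_\ell$. If $k\ge\log_2(8D^4/\epsilon)$, then $\|\sigma_k(\Psi)-p(\Psi)\|_1\le\epsilon$ for every $\Psi$.
\end{lemma}

\noindent\textbf{Proof} (Lemma \ref{lem:smooth}):
Let $\pi_j$ be the representation on $\mathcal Y_j$. On the component of degree $j$, Eq.~(\ref{eq:conv}) acts as
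\begin{equation}
T_{t,j}=\int dg\ \pi_j(g)\otimes\mathcal G_t(g).
\end{equation}
The matrix of a channel has the same entries as its Choi matrix, which is positive with trace at most $D$. So its Hilbert--Schmidt norm is at most $D$. The functions $\sqrt{d_j}\,\pi_j(g)_{ab}$ are orthonormal by Schur orthogonality. Bessel's inequality therefore gives
\begin{equation}
\|T_{t,j}\|^2\le\|T_{t,j}\|_2^2\le D^2/d_j .
\end{equation}

Since $\|\rho(\Psi)\|_2\le1$, the component $\sigma_k^{(j)}$ has $L^2$ norm at most $(D/\sqrt{d_j})^k$. An orthonormal basis $\{Y_a\}$ of $\mathcal Y_j$ satisfies $\sum_a|Y_a(\Psi)|^2=d_j$, because this sum is invariant. By the Cauchy--Schwarz inequality,
\begin{equation}
\|\sigma_k^{(j)}(\Psi)\|_1\le\sqrt{Dd_j}\,\Big(\frac D{\sqrt{d_j}}\Big)^{k}
=\frac{D^{7/2}}{d_j}\Big(\frac D{\sqrt{d_j}}\Big)^{k-3}.
\end{equation}
For $j\ge\ell$ we have $D/\sqrt{d_j}\le1/2$. Also $\sum_{j\ge1}d_j^{-1}\le\sum_{j\ge1}(j+1)^{-2}<1$. Hence the components with $j>\ell$ sum uniformly to a function of trace norm at most $8D^42^{-k}\le\epsilon$.

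Finally, $\sigma_k$ is continuous, since it is a convolution of bounded measurable functions on a compact group. It therefore equals its uniformly convergent expansion at every point. $\square$

\medskip
\noindent\textbf{Proof} (Theorem \ref{thm:lin}):
With $\Psi$ as in Eq.~(\ref{eq:Psi}), we have $\tau(s,\psi)=\E_\alpha\mathcal M_1(\sigma_k(\Psi))$. Define the Hermitian operator $f(s,\psi)=\E_\alpha\mathcal M_1(p(\Psi))$. Lemma~\ref{lem:smooth} and Eq.~(\ref{eq:herald}) give
\begin{equation}
\|f(s,\psi)-\tau(s,\psi)\|_1\le\epsilon,\qquad\|f(s,\psi)\|_1\le s+2\epsilon. \label{eq:f}
\end{equation}
The average over $\alpha$ removes all monomials whose degrees in $\psi$ and $\overline\psi$ differ. Therefore
\begin{equation}
f(s,\psi)=\sum_{r=0}^{\ell}(1-s)^{\ell-r}s^r f_r(\psi),
\end{equation}
where $f_r$ is homogeneous of degree $r$ in each of $\psi$ and $\overline\psi$. In particular, $f_0$ is constant and $f_1$ is linear in $\psi\psi^\dagger$. Thus there is a Hermiticity-preserving linear map $\mathcal L$ with
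\begin{equation}
\mathcal L(\psi\psi^\dagger)=f_1(\psi)-\ell f_0\Tr(\psi\psi^\dagger)=\partial_sf(0,\psi).
\end{equation}

Fix $\psi$, and consider the polynomial $q(s)=[f(s,\psi)-f(0,\psi)]/s$. Let $M=\max_{[0,1]}\|q\|_1$. By Eq.~(\ref{eq:f}), $\|q(s)\|_1\le2$ for $s\ge4\epsilon$. Markov's inequality now gives $M\le2+4\epsilon\cdot2\ell^2M\le2+M/2$, so $M\le4$. A second application gives $\|q(s)-q(0)\|_1\le8\ell^2s$. Since $q(0)=\mathcal L(\psi\psi^\dagger)$ and $\|\tau(s,\psi)/s-q(s)\|_1\le3\epsilon/s$, the theorem follows. $\square$

\section{Proof of Theorem \ref{thm:val}}\label{app:2}

We first fix notation, then construct the encoder in three lemmas, and finally construct the decoder. All implied constants in this appendix are absolute. Each approximate relation is used a bounded number of times in any one derivation.

\subsection{Notation and elementary bounds}

Put $\delta=8\ell^2s+3\epsilon/s+\kappa_0(s)$. A diamond distance between channels is at most $2$, so we may assume that $\delta$ is below a small absolute constant. Then $16\ell^2\epsilon\le1$, and Theorem~\ref{thm:lin} applies.

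Define $\sigma_\psi=\tau(s,\psi)/s$ and $M_P=\mathcal C_0^\dagger(\Pi_P)$. The operators $\sigma_\psi$ are positive and depend only on the ray of $\psi$. They satisfy
\begin{gather}
|\Tr\sigma_\psi-1|\le\delta,\qquad\|\sigma_\psi-\mathcal L(\psi\psi^\dagger)\|_1\le\delta, \label{eq:A1}\\
\Tr M_P\sigma_\psi\le\delta\ \text{ if }P\psi=0,\qquad
\Tr(1-M_P)\sigma_\psi\le\delta\ \text{ if }P\psi=\psi. \label{eq:A2}
\end{gather}
For a unit vector $\phi$ we abbreviate $M_{\phi\phi^\dagger}$ to $M_\phi$.

Extend $\sigma$ to all vectors by $\sigma_{z\psi}=|z|^2\sigma_\psi$, and put $\|B\|_\psi=(\Tr B^\dagger B\sigma_\psi)^{1/2}$ for operators $B$ on $\Hs$. If $|\psi|,|\phi|\le1$, then $\sigma_{\psi+\phi}+\sigma_{\psi-\phi}-2\sigma_\psi-2\sigma_\phi$ has trace norm $O(\delta)$ by Eq.~(\ref{eq:A1}). Hence
\begin{equation}
\|B\|_{\psi+\phi}=O\big(\|B\|_\psi+\|B\|_\phi+\sqrt\delta\,\|B\|\big).
\end{equation}
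Apply this to $BM_P$ and the decomposition $\psi=P\psi+(1-P)\psi$. With Eq.~(\ref{eq:A2}) we obtain, for unit $\psi$,
\begin{equation}
\|BM_P\|_\psi=O\big(\|B\|_{P\psi}+\sqrt\delta\,\|B\|\big). \label{eq:move}
\end{equation}

Let $\mathcal K\cong\Hs\otimes\Hs$ be the Hilbert space of operators on $\Hs$ with the Hilbert--Schmidt inner product. Operators on $\Hs$ act on $\mathcal K$ by left multiplication. For $\zeta,\zeta'\in\mathcal K$, we write $\zeta\approx\zeta'$ if $\|\zeta-\zeta'\|_2=O(\sqrt\delta)$. For a subspace $S\subseteq\C^d$, we write $\zeta\prec S$ if
\begin{equation}
\|B\zeta\|_2=O\Big(\sup_{\psi\in S,\,|\psi|=1}\|B\|_\psi+\sqrt\delta\,\|B\|\Big)\qquad\text{for all }B.
\end{equation}
We write $\zeta\prec\phi$ when $S=\C\phi$. The relation $\prec S$ is preserved under $\approx$ and under linear combinations with boundedly many bounded coefficients. Equations (\ref{eq:move}) and (\ref{eq:A2}) give two rules:
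\begin{align}
\zeta\prec S&\ \Longrightarrow\ M_\phi\zeta\prec\phi, \label{eq:R1}\\
\zeta\prec\phi&\ \Longrightarrow\ M_P\zeta\approx0\ \text{ if }P\phi=0,\quad M_P\zeta\approx\zeta\ \text{ if }P\phi=\phi. \label{eq:R2}
\end{align}

\subsection{Local Jordan relations}

\begin{lemma}\label{lem:rel}
Let $\dim S\le4$, and let $1_S$ be the projector onto $S$. Let $\phi_1,\dots,\phi_r\in S$ be unit vectors with $z_01_S+\sum_jz_j\phi_j\phi_j^\dagger=0$, where $r$ and the complex numbers $z_j$ are $O(1)$. Then $(z_0+\sum_jz_jM_{\phi_j})\zeta\approx0$ for every $\zeta\prec S$.
\end{lemma}

\noindent\textbf{Proof} (Lemma \ref{lem:rel}):
Complete each $\phi_j$ to an orthonormal basis of $S$, and let $\omega_j$ be the sum of $\sigma_\phi$ over that basis. Then $\|\omega_j-\mathcal L(1_S)\|_1\le4\delta$. The operator
\begin{equation}
\omega=\mathcal L(1_S)+\sum_j|\omega_j-\mathcal L(1_S)|
\end{equation}
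satisfies $\omega\ge\omega_j\ge\sigma_{\phi_j}$ and $\Tr(\omega-\omega_j)=O(\delta)$. We can therefore write $\sigma_{\phi_j}=\omega^{1/2}Q_j\omega^{1/2}$ with $0\le Q_j\le1$.

Left multiplication by $M_{\phi_j}$ and right multiplication by $Q_j$ are commuting effects on $\mathcal K$. Since $(x-y)^2\le x(1-y)+(1-x)y$ on $[0,1]^2$, Eq.~(\ref{eq:A2}) gives
\begin{equation}
\|M_{\phi_j}\omega^{1/2}-\omega^{1/2}Q_j\|_2^2
\le\Tr M_{\phi_j}(\omega-\sigma_{\phi_j})+\Tr(1-M_{\phi_j})\sigma_{\phi_j}=O(\delta).
\end{equation}
Put $B=z_0+\sum_jz_jM_{\phi_j}$ and $Q=z_0+\sum_jz_jQ_j$. Then $B\omega^{1/2}\approx\omega^{1/2}Q$. The assumed linear relation and Eq.~(\ref{eq:A1}) give
\begin{equation}
\langle B\omega^{1/2},\omega^{1/2}Q\rangle=\Tr B^\dagger\Big(z_0\omega+\sum_jz_j\sigma_{\phi_j}\Big)=O(\delta).
\end{equation}
Thus $x=\|B\omega^{1/2}\|_2$ satisfies $x^2\le O(\delta)+O(\sqrt\delta)\,x$, and so $x=O(\sqrt\delta)$.

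Any unit $\psi\in S$ belongs to an orthonormal basis of $S$. Hence $\|B\|_\psi^2\le x^2+O(\delta)=O(\delta)$, and the definition of $\prec$ finishes the proof. $\square$

\medskip
Fix $S$ with $\dim S\le4$. An operator $A$ on $S$ with $\|A\|=O(1)$ can be written as $z_01_S+\sum_jz_j\phi_j\phi_j^\dagger$ with boundedly many bounded coefficients. Define
\begin{equation}
\lambda(A)=z_0+\sum_jz_jM_{\phi_j}.
\end{equation}
Let $\zeta\prec S$. By Lemma~\ref{lem:rel}, up to $\approx$ the vector $\lambda(A)\zeta$ is independent of the chosen expression and linear in $A$. By Eq.~(\ref{eq:R1}), $\lambda(A)\zeta\prec S$, so these statements can be applied inside products.

If the $\phi_j$ are orthonormal, Eqs.~(\ref{eq:R1}) and (\ref{eq:R2}) give $M_{\phi_j}^2\zeta\approx M_{\phi_j}\zeta$, and $M_{\phi_{j'}}M_{\phi_j}\zeta\approx0$ for $j'\ne j$. The spectral decomposition therefore shows that $\lambda(A)^2\zeta\approx\lambda(A^2)\zeta$ for Hermitian $A$. Polarization and complex bilinearity yield
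\begin{equation}
\big[\lambda(A)\lambda(A')+\lambda(A')\lambda(A)\big]\zeta\approx\lambda(AA'+A'A)\zeta \label{eq:J}
\end{equation}
for all $A,A'$ of norm $O(1)$. In terms of anticommutators, $2AA'A=\{A,\{A,A'\}\}-\{A^2,A'\}$. Hence also
\begin{equation}
\lambda(A)\lambda(A')\lambda(A)\zeta\approx\lambda(AA'A)\zeta. \label{eq:J3}
\end{equation}
Finally, for a unit vector $\phi\in S$,
\begin{equation}
\zeta\prec\phi,\quad A\phi=A^\dagger\phi=0\ \Longrightarrow\ \lambda(A)\zeta\approx0. \label{eq:kill}
\end{equation}
Indeed, such an $A$ is a combination of rank-one projectors orthogonal to $\phi$, and Eq.~(\ref{eq:R2}) applies.

\subsection{Approximately additive purifications}

Replacing $(\sigma_\psi,\Pi_P,U_i)$ by $(\sigma_{\overline\psi},\Pi_{\overline P},\overline{U_i})$ only relabels the data. It preserves the numbers $\kappa_i$, and it preserves Eqs.~(\ref{eq:A1}) and (\ref{eq:A2}) with $\mathcal L$ composed with the transpose. We call this replacement \emph{conjugation}.

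\begin{lemma}\label{lem:F}
Possibly after conjugation, there are a measurable map $F:\C^d\to\mathcal K$ and a number $\nu$ with $1/2\le\nu=O(1)$ such that:
\begin{enumerate}
\item $F(tx)=tF(x)$ for $t\ge0$, and $F(\mathrm ix)=\mathrm iF(x)$ for almost all $x$;
\item $\|F(x+y)-F(x)-F(y)\|_2=O(\sqrt\delta)(|x|+|y|)$ for all $x,y$;
\item $F(\psi)\prec\psi$ and $\|F(\psi)\|_2=\nu+O(\sqrt\delta)$ for all unit $\psi$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof} (Lemma \ref{lem:F}):
Let $a,b$ be two different computational basis vectors. Put $v_j=(a+\mathrm i^jb)/\sqrt2$ and
\begin{equation}
T=\frac12\sum_{j=0}^3\mathrm i^{-j}M_{v_j},\qquad\xi_0=\sigma_a^{1/2}\prec a .
\end{equation}
For every $S$ containing $a$ and $b$, the operators $T$ and $T^\dagger$ are valid choices of $\lambda(ba^\dagger)$ and $\lambda(ab^\dagger)$. By Eq.~(\ref{eq:J}),
\begin{equation}
\|T\xi_0\|_2^2+\|T^\dagger\xi_0\|_2^2=\langle\xi_0,(M_a+M_b)\xi_0\rangle+O(\sqrt\delta)=1+O(\sqrt\delta).
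\end{equation}
Conjugation fixes $\xi_0$ and exchanges $T$ and $T^\dagger$. We may therefore assume that $\xi=T\xi_0$ has norm $\nu\ge1/2$.

Equation (\ref{eq:J}) gives $(M_bT+TM_b)\xi_0\approx T\xi_0$, and $M_b\xi_0\approx0$. Hence
\begin{equation}
\xi\approx M_b\xi\prec b. \label{eq:xib}
\end{equation}
We claim that, on any $S\ni a,b$ of dimension at most four and for $\|A\|=O(1)$,
\begin{equation}
Ab=0\ \Longrightarrow\ \lambda(A)\xi\approx0. \label{eq:left}
\end{equation}
To see this, write $A=A'+z\,ba^\dagger+b\phi^\dagger$, where $A'=(1-bb^\dagger)A$ and $\phi\perp a,b$. The first term contributes $\lambda(A')\xi\approx0$, by Eqs.~(\ref{eq:kill}) and (\ref{eq:xib}). The second contributes $zT^2\xi_0\approx0$, by Eq.~(\ref{eq:J}). For the third, Eq.~(\ref{eq:J}) gives $\lambda(b\phi^\dagger)T\xi_0\approx-T\lambda(b\phi^\dagger)\xi_0$. This is $\approx0$ by Eq.~(\ref{eq:kill}) applied to $\xi_0\prec a$, and the claim follows.

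Write a unit vector as $\psi=z\chi$ with $|z|=1$ and $\langle b,\chi\rangle\ge0$, taking $z=1$ if $\psi\perp b$. Put $v=(b+\chi)/|b+\chi|$ and define
\begin{equation}
F(\psi)=z\,(2M_v-1)\,\xi .
\end{equation}
Extend $F$ by positive homogeneity. Property 1 is then immediate.

Let $S$ contain $a,b,\psi$. The reflection $R=2vv^\dagger-1_S$ maps $b$ to $\chi$, and $F(\psi)=z\lambda(R)\xi$. Since $(zR-\psi b^\dagger)b=0$, Eq.~(\ref{eq:left}) gives
\begin{equation}
F(\psi)\approx\lambda(\psi b^\dagger)\xi .
\end{equation}
For property 2, scale to $|x|+|y|=1$, take $S=\mathrm{span}\{a,b,x,y\}$, and use the approximate linearity of $\lambda$.

For property 3, note that $\lambda(R)=2M_v-1$ is a contraction and $\lambda(R)^2\xi\approx\xi$. Thus $\|F(\psi)\|_2=\nu+O(\sqrt\delta)$. By Eqs.~(\ref{eq:J3}) and (\ref{eq:xib}),
\begin{equation}
M_\psi\lambda(R)\xi\approx\lambda(R)M_b\lambda(R)^2\xi\approx\lambda(R)\xi .
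\end{equation}
So $F(\psi)\approx M_\psi F(\psi)\prec\psi$, by Eq.~(\ref{eq:R1}). $\square$

\subsection{Construction of the encoder}

Applying property 2 repeatedly along a basis would give an error that grows with $d$. We avoid this by first linearizing $F$ on average, and then moving an arbitrary input to a random one.

\begin{lemma}\label{lem:enc}
With the choice of conjugation made in Lemma~\ref{lem:F}, there is a linear isometry $W:\C^d\to\mathcal K$ such that $W\psi\prec\psi$ for every unit $\psi$.
\end{lemma}

\noindent\textbf{Proof} (Lemma \ref{lem:enc}):
Let $x,y$ be independent isotropic complex Gaussian vectors with $\E|x|^2=\E|y|^2=1$. Let $F=\sum_jF_j$ be the Hermite expansion of $F$ by total degree in the real coordinates. By property 1, only odd degrees occur, and $F_1$ is complex linear. The Gaussian vectors $x$ and $(x+y)/\sqrt2$ have correlation $2^{-1/2}$, and $F(x+y)=\sqrt2F((x+y)/\sqrt2)$. Therefore
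\begin{align}
\E\|F(x+y)-F(x)-F(y)\|_2^2&=4\sum_{j\ \mathrm{odd}}\big(1-2^{(1-j)/2}\big)\,\E\|F_j(x)\|_2^2\notag\\
&\ge2\,\E\|F(x)-F_1(x)\|_2^2 .
\end{align}
By property 2 and homogeneity, a uniformly random unit vector $\phi$ satisfies
\begin{equation}
\E\|F(\phi)-F_1(\phi)\|_2^2=O(\delta). \label{eq:avg}
\end{equation}

Next, properties 2 and 3 and Eq.~(\ref{eq:R2}) give, for every projector $P$ and every unit $\psi$,
\begin{equation}
(2M_P-1)F(\psi)\approx F(P\psi)-F((1-P)\psi)\approx F((2P-1)\psi). \label{eq:equiv}
\end{equation}

Every element of $\mathrm{SU}(d)$ is a product of four reflections $2P-1$ \cite{Radjavi}. For completeness, let $z_1,\dots,z_d$ be its eigenvalues and put $p_j=z_1\cdots z_j$. Since $d$ is even and $p_d=1$, in an eigenbasis it equals
\begin{equation}
\mathrm{diag}(p_1,\overline p_1,p_3,\overline p_3,\dots)\ \mathrm{diag}(1,p_2,\overline p_2,\dots,1).
\end{equation}
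Each factor is a product of two reflections, because
$\mathrm{diag}(p,\overline p)=\left(\begin{smallmatrix}0&p\\ \overline p&0\end{smallmatrix}\right)\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Choose such a factorization of $g^{-1}$ measurably in $g\in\mathrm{SU}(d)$, and let $O_g$ be the corresponding product of four contractions $2M_P-1$. Equation (\ref{eq:equiv}) gives $O_gF(g\psi)\approx F(\psi)$. Define the linear map
\begin{equation}
V\psi=\int_{\mathrm{SU}(d)}dg\ O_gF_1(g\psi).
\end{equation}
For each fixed unit $\psi$, the vector $g\psi$ is uniformly distributed. Hence Eq.~(\ref{eq:avg}) gives $V\psi\approx F(\psi)$ for \emph{every} unit $\psi$.

By property 3, all singular values of $V$ are $\nu+O(\sqrt\delta)$. The isometry $W=V(V^\dagger V)^{-1/2}$ therefore satisfies $W\psi\approx F(\psi)/\nu\prec\psi$. $\square$

\subsection{Construction of the decoder}

\noindent\textbf{Proof} (Theorem \ref{thm:val}):
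Let $\Enc$ be the isometry $W$ followed by the trace over the second factor of $\mathcal K\cong\Hs\otimes\Hs$. Let $J_i:\C^d\to\Hs\otimes\mathcal E_i$ be a Stinespring isometry of $\mathcal C_i\circ\Enc\circ\mathcal U_i^{-1}$, and put $\eta_i=\sqrt{\delta+\kappa_i(s)}$.

Let $\phi$ be a unit vector with $P\phi=0$. Apply Lemma~\ref{lem:enc} with $\psi=U_i^\dagger\phi$ and $B=\mathcal C_i^\dagger(\Pi_P)^{1/2}$. Since $\|B\|_\psi^2\le\kappa_i(s)$, we get
\begin{equation}
|\Pi_P^{1/2}J_i\phi|=\|BW\psi\|_2=O(\eta_i).
\end{equation}
In the same way, $|(1-\Pi_P)^{1/2}J_i\phi|=O(\eta_i)$ if $P\phi=\phi$. For a reflection $R=2P-1$, put $\widehat R=2\Pi_P-1$. Splitting a vector into its two eigencomponents gives the operator-norm bound
\begin{equation}
\|\widehat RJ_i-J_iR\|=O(\eta_i). \label{eq:inter}
\end{equation}

For $x,z\in\{0,1\}^n$, let $X^x$ and $Z^z$ be the corresponding Pauli strings, and let $H$ be the $n$-qubit Hadamard transform. Define a contraction $K:\Hs\to\Hs\otimes\C^d$, independent of $i$, by
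\begin{equation}
K=\Big(\sum_x\widehat{X^x}\otimes|x\rangle\langle x|\Big)(1\otimes H)\Big(\sum_z\widehat{Z^z}\otimes|z\rangle\langle z|\Big)\big(1\otimes H|0^n\rangle\big).
\end{equation}
The same circuit with the true Pauli strings maps $\phi$ to $|0^n\rangle\otimes\phi$. Both controlled operations are block diagonal. Moving $J_i$ through either of them therefore costs only the largest of the errors in Eq.~(\ref{eq:inter}). Hence $KJ_i$ is within $O(\eta_i)$, in operator norm, of the isometry
\begin{equation}
\phi\mapsto(J_i|0^n\rangle)\otimes\phi .
\end{equation}

Define the channel
\begin{equation}
\Dec(Y)=\Tr_\Hs(KYK^\dagger)+\Tr[(1-K^\dagger K)Y]\,|0^n\rangle\langle0^n| .
\end{equation}
Operator-norm bounds are unchanged when a reference system is added. After composition with $\mathcal C_i\circ\Enc\circ\mathcal U_i^{-1}$, the first term is thus within $O(\eta_i)$ of the identity in diamond norm. The second term has diamond norm $\|1-J_i^\dagger K^\dagger KJ_i\|=O(\eta_i)$. This proves Eq.~(\ref{eq:main}).

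If all tests have total variation error at most $\epsilon$, then $\kappa_i(s)\le\epsilon/s$ for every $i$. At $s=\sqrt\epsilon/\ell$, the expression under the square root in Eq.~(\ref{eq:main}) is at most $4\ell\sqrt\epsilon$. This gives Eq.~(\ref{eq:main2}). $\square$

\section{Proof of Theorem \ref{thm:exact}}\label{app:3}

Let $D$ be the dimension of the given gate set. Take as labels all gate sequences whose targets have the form $1\otimes U$, with the empty sequence as label $0$. Fix $\epsilon$, and choose $k$ as in Eq.~(\ref{eq:herald}).

By density and compactness, finitely many target circuits approximate all unitary channels on $\C^N$ within diamond distance $\epsilon/(k+2)$. Use them to compile the preparation and the $k$ unitary instructions. Compile the last instruction by approximating a unitary that diagonalizes $P$, measuring in the computational basis, and grouping the outcomes. Always taking the first adequate circuit in the finite list makes these choices measurable.

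The compiled tests have total variation error at most $\epsilon$ on the target gate set, for every label. By hypothesis the same holds on the given gate set. Equation (\ref{eq:main2}) now supplies channels $\Enc_\epsilon$ and $\Dec_\epsilon$ with error at most $2c(\ell^2\epsilon)^{1/4}$ for all labels at once.

The integer $\ell$ does not depend on $\epsilon$, and the channels between fixed finite-dimensional spaces form a compact set. Choose a sequence $\epsilon\to0$ along which the choice of conjugation is constant and both channels converge. Their limits have the required property. $\square$

\section{Proof of Theorem \ref{thm:lim}}\label{app:4}

\noindent\textbf{Proof} (Part 1):
Let $\theta=\arcsin\sqrt\gamma$, and let $\mathcal N$ be a maximal set of rays in $\C^N$ with pairwise angles greater than $\theta$. The balls of radius $\theta/2$ around them are disjoint, and each has measure $\sin^{2(N-1)}(\theta/2)\ge(\gamma/4)^{N-1}$. Hence $|\mathcal N|\le(4/\gamma)^{N-1}$.

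By maximality, every ray has fidelity at least $1-\gamma$ with some member of $\mathcal N$. Applying this to the top eigenvector of an effect $A$ gives $\max_{\Phi\in\mathcal N}\langle\Phi,A\Phi\rangle\ge\|A\|-\gamma$. Let $\omega$ range over mixtures of members of $\mathcal N$. By the minimax theorem, every unit $\Psi$ satisfies
\begin{equation}
\min_\omega\tfrac12\|\Psi\Psi^\dagger-\omega\|_1
=\max_{0\le A\le1}\Big[\langle\Psi,A\Psi\rangle-\max_{\Phi\in\mathcal N}\langle\Phi,A\Phi\rangle\Big]\le\gamma .
\end{equation}

The device stores a member of $\mathcal N$ as a classical label. On each instruction it computes the ideal action on the stored ray, sampling an outcome if the instruction is a measurement. It then replaces the resulting ray by a sample from a closest mixture $\omega$. Consider the joint state of the reported outcomes and the projector onto the stored ray. Each instruction applies the ideal instrument to this state and then changes it by at most $\gamma$ in trace distance. After $T$ instructions the error is at most $T\gamma$.

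Each $\mathcal C_i$ reads the classical label, so $\Dec\circ\mathcal C_i\circ\Enc$ is entanglement breaking. Its Choi state has overlap at most $1/d$ with any maximally entangled state. Its diamond distance from a unitary channel is therefore at least $2(1-1/d)\ge1$. $\square$

\medskip
\noindent\textbf{Proof} (Part 2):
The device prepares two copies of the requested state and applies each $g_t$ to both. It ignores the instruction to measure the ancilla. For operation $i$, it exchanges the copies with probability $1/2$, resets the second, and applies $1\otimes U_i$ to the first. At the end it measures both the ancilla and $P$ on the first copy. All outcome distributions are ideal.

Take any $\Enc$ and $\Dec$. After the random exchange, the two registers have the same reduced channel from the input of $\Enc$. Apply $1\otimes U_i$ to each register, pair each with a fresh reset register, and decode each pair. This gives a channel with two outputs $A,B$ whose marginals both equal $\Dec\circ\mathcal C_i\circ\Enc$.

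Let $\Omega_{RA}$ and $\Omega_{RB}$ project onto the same maximally entangled state of a reference $R$ with $A$ and with $B$. Then $\|\Omega_{RA}+\Omega_{RB}\|\le1+\|\Omega_{RA}\Omega_{RB}\|=1+1/d$. So the Choi state of the marginal has overlap at most $(1+1/d)/2$ with any maximally entangled state. Its diamond distance from a unitary channel is at least $1-1/d\ge1/2$. $\square$

\end{document}
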